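# Host Profit Maximization Revisited: A Short Proof for Equal Penalty and Reward Rates, and a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chang et al. (PVLDB 2023) state that their Fill-Greedy algorithm, which allocates seed users among $h$ merchants, earns at least $P^o-hC^o\ln(R^o/C^o)$. Here $P^o$, $R^o$ and $C^o$ are the profit, revenue and cost of an optimal allocation. **This theorem is false as stated, so it cannot be proved at full strength.** We give a counterexample with 50 users, and a short proof of the part that survives.

Let the reward rate $\gamma_r$ and the penalty rate $\gamma_p>0$ satisfy $0\le\gamma_r\le\gamma_p\le1$, and let influence be evaluated exactly. Then the stated bound holds on all instances if and only if $\gamma_r=\gamma_p$, and in that case the factor $h$ can be dropped. The proof consists of one inequality and one integral.

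Throughout this range of rates, the same argument shows that a different greedy algorithm earns at least $\rho P^o-C^o\ln(R^o/C^o)$, where $\rho=r+(1-r)/h$ and $r=\gamma_r/\gamma_p$. For $h\ge2$ and $\gamma_r<\gamma_p=1$, no polynomial-time algorithm improves $\rho$ unless **P** = **NP**.

## 1 INTRODUCTION

Influence maximization [10] asks which users should be recruited to start a cascade in a social network. In the setting of Chang et al. [2], the owner of the network, called the *host*, makes this choice for $h$ competing merchants. The host pays the seeds, and each merchant pays the host. A shortfall below the merchant's target is penalized at rate $\gamma_p$, and an excess is rewarded at rate $\gamma_r$.

The main theorem of [2] (Theorem 4 there) asserts that the allocation $\mathbb S$ returned by Fill-Greedy satisfies

$$P(\mathbb S)\ \ge\ P^o-h\cdot C^o\ln\frac{R^o}{C^o}.\tag{1}$$

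**The Existing Argument.** The proof in [2] bounds the gain of each step and derives a product formula by induction. It then splits into two cases according to the money spent, and refers the second case to Jin et al. [9]. It also assumes that missing revenue can be charged to users who are not yet seeds. This is not so when a seed has been given to the wrong merchant.

**A Shorter Argument.** We group the greedy steps by the price they pay for a unit of revenue. The steps with price below $\lambda$ already collect the optimal revenue, up to $C^o/\lambda$. Profit is the integral of this collected revenue over $0<\lambda\le1$, and the logarithm is the integral of $1/\lambda$. No product formula, induction or case distinction on spending is needed.

**Contributions and Roadmap.** We assume $0\le\gamma_r\le\gamma_p$ and $\gamma_p>0$ throughout, and our algorithms use exact influence values.

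- For $\gamma_p\le1$, we prove (1) with $h$ replaced by $1$, provided that $\gamma_r=\gamma_p$ or that no merchant reaches its target during the run (§ 3.1).
- We refute (1) for every $h\ge1$ and all $\gamma_r<\gamma_p\le1$ (§ 3.2).
- We give an algorithm whose guarantee allows unequal rates and loses a factor $\rho$ (§ 3.3).
- We show that $\rho$ is optimal for $h\ge2$ and $\gamma_r<\gamma_p=1$, unless **P** = **NP** (§ 2.3, Appendix A).

The proof of the positive result for Fill-Greedy is contained in § 3.1 and uses only the definitions and facts in § 2.1–2.2. No lemma of [2] or [9] is used.

## 2 PRELIMINARIES

The network is a directed graph on a set $V$ of $n$ users. Its edge weights $w_{u,v}\ge0$ sum to at most $1$ over the edges entering any user. Merchant $i\in\{1,\dots,h\}$ has a target $I_i>0$, a budget $B_i>0$ and a unit price $b_i=B_i/I_i$. An *allocation* $\mathbb S=(S_1,\dots,S_h)$ consists of disjoint seed sets. For a set function $f$ we write $f(v\mid U)=f(U\cup\{v\})-f(U)$.

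### 2.1 The DSS Propagation Model

In the Dynamic State Switching (DSS) model of [2], each user $v$ draws an independent uniform threshold $\theta_v\in(0,1]$. The users in $S_i$ are active and hold product $i$ from time $0$ on. The other users follow three rules in discrete time.

1. **Activation.** A user becomes active once the total weight from her active in-neighbors reaches her threshold.
2. **Adoption.** She then takes the product with the largest weight among those neighbors. Ties may be broken by any rule.
3. **Switching.** She later moves to another product only if it has both a strictly larger weight and a strictly larger unit price.

Let $\sigma_i(\mathbb S)$ be the expected number of users who finally hold product $i$. Let $\sigma(U)$ be the expected number of active users when $U$ is seeded in the ordinary Linear Threshold (LT) model.

Activation ignores products, each active user holds exactly one product, and every product held originates at a seed. Hence, with $U=\bigcup_iS_i$,

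$$\sum_i\sigma_i(\mathbb S)=\sigma(U),\qquad\text{and}\qquad \sigma_i(\mathbb S)=0\ \text{ if }S_i=\emptyset.\tag{2}$$

We also use the theorem of Kempe et al. [10] that $\sigma$ is monotone and submodular, with $\sigma(\emptyset)=0$.

### 2.2 Problem Definition

**Definition 1. (Revenue).** For $x$ expected adopters, merchant $i$ pays $B_i(1+\gamma(x-I_i)/I_i)$, where $\gamma=\gamma_p$ if $x<I_i$ and $\gamma=\gamma_r$ otherwise. This payment equals $(1-\gamma_p)B_i+\varphi_i(x)$, where

$$\varphi_i(x)=b_i\big(\gamma_rx+(\gamma_p-\gamma_r)\min\{x,I_i\}\big).$$

The total revenue is therefore $R(\mathbb S)=R_\emptyset+F(\mathbb S)$, with

$$R_\emptyset=(1-\gamma_p)\sum_iB_i,\qquad F(\mathbb S)=\sum_i\varphi_i(\sigma_i(\mathbb S)).$$

Each $\varphi_i$ is concave, vanishes at $0$, and has slopes between $b_i\gamma_r$ and $b_i\gamma_p$.

**Definition 2. (Cost and profit).** Seeding $v$ costs $c(v)>0$, and $c(U)=\sum_{v\in U}c(v)$. The cost of an allocation is $C(\mathbb S)=c(\bigcup_iS_i)$, and its profit is $P(\mathbb S)=R(\mathbb S)-C(\mathbb S)$.

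Fix an allocation $\mathbb S^o$ of maximum profit, with values $P^o,R^o,F^o,C^o$. The empty allocation is feasible, so $F^o\ge C^o$. If $C^o=0$, we read the logarithmic terms as $0$. When $\gamma_p\le1$ we have $R_\emptyset\ge0$, and so

$$0\le C^o\ln\frac{F^o}{C^o}\le C^o\ln\frac{R^o}{C^o}.\tag{3}$$

When $\gamma_p>1$, the revenue $R^o$ can be negative, and then (1) is undefined. We state our guarantees in terms of $F^o$, which covers this case too. Finally, put

$$r=\frac{\gamma_r}{\gamma_p},\qquad \rho=r+\frac{1-r}{h}.$$

### 2.3 Problem Characteristics

Note that $\rho=1$ exactly when $h=1$ or $\gamma_r=\gamma_p$. At the default penalty rate $\gamma_p=1$ of [2], no efficient algorithm can attain (1) outside these two cases, unless **P** = **NP**.

**Theorem 1. (Inapproximability).** *Fix $h\ge2$, $\gamma_p=1$, a rational $\gamma_r\in[0,1)$, and constants $\varepsilon,K>0$. Unless **P** = **NP**, no polynomial-time algorithm always returns an allocation with*

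$$P(\mathbb S)\ge(\rho+\varepsilon)P^o-K\cdot C^o\ln\frac{R^o}{C^o}.$$

*This holds even on acyclic graphs, where $\sigma$ can be computed exactly in polynomial time.*

The proof is a reduction from Set Cover and is given in Appendix A. Nothing in § 3 depends on it.

## 3 HOST PROFIT MAXIMIZATION

We first prove the guarantee of Fill-Greedy for equal rates (§ 3.1). We then show that it fails for unequal rates (§ 3.2) and supply a replacement (§ 3.3).

### 3.1 The Fill-Greedy Algorithm

**The Greedy Rule.** Given a set function $f$, ROI-Greedy [7, 9] starts from $U=\emptyset$. While some $v\notin U$ has $f(v\mid U)/c(v)>1$, it adds a user that maximizes this ratio.

**Lemma 1.** *Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let ROI-Greedy return $U$. For every $O\subseteq V$ and every $\tau\in(0,1]$,*

$$f(U)-c(U)\ \ge\ (1-\tau)f(O)-c(O)\ln\frac1\tau .$$

*Proof.* Suppose step $t$ adds $v_t$ and gains $\Delta_t$, at price $p_t=c(v_t)/\Delta_t<1$. Fix $\lambda\in(0,1]$. Let $W$ be the first set of the run such that $f(v\mid W)\le c(v)/\lambda$ for all $v\notin W$. Such a set exists because $U$ qualifies.

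By the greedy rule, every step before $W$ is reached has $p_t<\lambda$. Monotonicity and submodularity then give

$$\sum_{t:\,p_t<\lambda}\Delta_t\ \ge\ f(W)\ \ge\ f(O)-\sum_{v\in O\setminus W}f(v\mid W)\ \ge\ f(O)-\frac{c(O)}\lambda .$$

The sum on the left is nonnegative, and it includes step $t$ exactly when $\lambda\in(p_t,1]$. Therefore

$$f(U)-c(U)=\sum_t(1-p_t)\Delta_t=\int_0^1\sum_{t:\,p_t<\lambda}\Delta_t\,d\lambda\ \ge\ \int_\tau^1\Big(f(O)-\frac{c(O)}\lambda\Big)d\lambda .\qquad\square$$

**Fill-Greedy.** Algorithm 1 restates the algorithm of [2], with $U$ denoting the current set of all seeds. The gain $\sigma(v\mid U)$ is the gain in total spread, as in the notation table and the sampling implementation of [2].

> **Algorithm 1** Fill-Greedy
> 1. Start with the empty allocation, and set $\gamma_i=\gamma_p$ for every $i$.
> 2. While some pair $(v,i)$ with $v\notin U$ has score $b_i\gamma_i\,\sigma(v\mid U)/c(v)>1$:
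>    - choose such a pair of highest score and add $v$ to $S_i$;
>    - if now $\sigma_i(\mathbb S)\ge I_i$, set $\gamma_i=\gamma_r$.
> 3. Return $\mathbb S$.

The original keeps a list of pairs and scans it to the end. This gives the same output, because nothing changes once the best score is at most $1$.

**Theorem 2. (Approximation Guarantee).** *Suppose that $\gamma_r=\gamma_p$, or that $\sigma_i<I_i$ for all $i$ throughout the run. Then Fill-Greedy returns $\mathbb S$ with*

$$P(\mathbb S)\ \ge\ P^o-C^o\ln\frac{F^o}{C^o}.$$

*If also $\gamma_p\le1$, then (1) holds, even with $h$ replaced by $1$.*

*Proof.* Let $b=\max_ib_i$ and $f=b\gamma_p\sigma$. Under either hypothesis every $\gamma_i$ stays equal to $\gamma_p$. So each seed goes to a merchant with $b_i=b$, and $U$ is built by a run of ROI-Greedy on $f$. By (2), only these merchants have adopters. Each adopter earns $b\gamma_p$, so $F(\mathbb S)=f(U)$.

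Let $O$ be the set of seeds of $\mathbb S^o$. Since $\varphi_i(x)\le b\gamma_px$ for all $i$, (2) gives $F^o\le f(O)$. Apply Lemma 1 with $\tau=C^o/F^o$, or with $\tau=1$ if $C^o=0$:

$$F(\mathbb S)-C(\mathbb S)\ \ge\ F^o-C^o-C^o\ln\frac{F^o}{C^o}.$$

Add $R_\emptyset$ to both sides. The last assertion follows from (3). $\square$

### 3.2 Unequal Rates

The hypothesis of Theorem 2 cannot be dropped, even at the default rates of [2].

**Example 1.** Let $\gamma_p=1$, $\gamma_r=0.3$ and $h=2$, with $(B_1,I_1)=(30,20)$ and $(B_2,I_2)=(30,30)$. The graph consists of two disjoint stars with 30 and 20 users. All edges point from center to leaf and have weight $1$. Each center costs $0.2$ and each leaf costs $1$.

*The greedy allocation.* Fill-Greedy first gives the large center to merchant 1, whose unit price is $1.5$. This meets that merchant's target and lowers $b_1\gamma_1$ to $0.45$. The small center then goes to merchant 2, and no leaf is worth its cost. The profit is $34.5+20-0.4=54.1$.

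*The optimum.* We have $\varphi_1(x)\le x+10$ and $\varphi_2(x)\le x$. So an allocation with seed set $U$ earns at most $10+\sigma(U)-c(U)$. This expression has maximum $59.6$, attained only when $U$ is the pair of centers. Exchanging the two centers in the greedy allocation earns exactly $59.6$. Hence $P^o=59.6$, $C^o=0.4$ and $R^o=60$.

Inequality (1) thus promises $59.6-0.8\ln150>55.5$, whereas the algorithm earns $54.1$.

The example does not depend on our reading of the score. The run is the same if $\sigma(v\mid U)$ is replaced by merchant $i$'s own gain in adopters. It is also the same if the whole numerator is replaced by the true gain in revenue.

It also locates the error. Appendix C of [2] bounds the revenue gap between two allocations by the marginal gains of users seeded in one and not in the other. Here there are no such users, yet the gap is $5.5$.

**Theorem 3. (Failure for Unequal Rates).** *For every $h\ge1$ and all $0\le\gamma_r<\gamma_p\le1$, there is a sequence of instances on which the right side of (1) is constant while the profit of Fill-Greedy tends to $-\infty$.*

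*Proof.* Let $B_i=I_i=2$ for all $i$, and let $\gamma=(\gamma_p+\gamma_r)/2$. Take an isolated user $z$ of cost $\gamma_p/2$ and a star on $N$ users with weights $1$. The center costs $\gamma N$ and each leaf costs $2$.

Fill-Greedy never seeds a leaf, so no target is reached before it seeds the center. Until then the center has score $\gamma_p/\gamma>1$. The center is therefore seeded.

Every allocation containing the center has profit at most $R_\emptyset+\gamma_r(N+1)+2h-\gamma N$, which tends to $-\infty$. For large $N$ the optimum thus avoids the center. It also avoids the leaves, each of which costs $2$ and earns at most $1$. So it seeds $z$ alone, and $P^o,R^o,C^o$ do not depend on $N$. $\square$

### 3.3 A Guarantee for Unequal Rates

Algorithm 2 gives all seeds to a single merchant and scores them by their true revenue. It evaluates $\sigma$ on $O(hn^2)$ sets.

> **Algorithm 2** Solo-Greedy
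> 1. For each $i$, run ROI-Greedy on $f_i(U)=\varphi_i(\sigma(U))$, obtaining $U_i$.
> 2. Choose $i$ maximizing $f_i(U_i)-c(U_i)$.
> 3. Return the allocation that gives $U_i$ to merchant $i$ and nothing to the others.

**Theorem 4. (Corrected Guarantee).** *For all $h\ge1$ and $0\le\gamma_r\le\gamma_p$ with $\gamma_p>0$, Solo-Greedy returns $\mathbb S$ with*

$$P(\mathbb S)-R_\emptyset\ \ge\ \rho\,(P^o-R_\emptyset)-C^o\ln\frac{F^o}{C^o}.$$

*In particular, if $\gamma_p\le1$, then $P(\mathbb S)\ge\rho P^o-C^o\ln(R^o/C^o)$.*

*Proof.* Each $f_i$ is a nondecreasing concave function of a monotone submodular function, so it is monotone and submodular. By (2), giving $U$ to merchant $i$ alone yields profit $R_\emptyset+f_i(U)-c(U)$. If $C^o=0$, Lemma 1 with $\tau=1$ finishes the proof, so assume $C^o>0$.

Let $O$ be the set of seeds of $\mathbb S^o$. Put $x_i=\sigma_i(\mathbb S^o)$, $X=\sum_ix_i=\sigma(O)$ and $M=\max_if_i(O)$. If $x_i>0$, every slope of $\varphi_i$ is at least $rb_i\gamma_p\ge r\varphi_i(x_i)/x_i$. Hence

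$$M\ \ge\ \varphi_i(X)\ \ge\ \varphi_i(x_i)\Big(1+r\,\frac{X-x_i}{x_i}\Big).$$

Thus $\varphi_i(x_i)\le M\,g(x_i/X)$ for all $i$, where $g(y)=y/(r+(1-r)y)$ for $y>0$ and $g(0)=0$. The function $g$ is concave on $[0,1]$, so Jensen's inequality gives

$$F^o\le M\,h\,g(1/h)=M/\rho .$$

Apply Lemma 1 with $\tau=C^o/F^o$ to a function $f_i$ attaining $M$:

$$P(\mathbb S)-R_\emptyset\ \ge\ \Big(1-\frac{C^o}{F^o}\Big)\rho F^o-C^o\ln\frac{F^o}{C^o}.$$

This is the first assertion. The second follows from $R_\emptyset\ge0$, $\rho\le1$ and (3). $\square$

For $\gamma_p\le1$, Solo-Greedy therefore attains (1) whenever $\rho=1$. This includes the case of one merchant with unequal rates, where Fill-Greedy fails. A host may also run both algorithms and keep the better allocation.

## 4 RELATED WORK

**Submodular Value Minus Cost.** The inequality of Lemma 1 is not new. Optimizing $\tau$ gives the guarantee of Jin et al. [9]. Feige et al. [7] had earlier analyzed the same greedy rule in terms of the cost-to-revenue ratio of the optimum. As we recall it, their analysis already integrates a marginal profit rate, so we claim no novelty for using an integral.

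The estimate at a single price level $\lambda$ is also standard. At $\lambda=1/2$ it underlies the cost-scaled greedy algorithm of Nikolakaki et al. [11]. Guarantees of the same shape as Lemma 1 are known for distorted greedy algorithms [5, 8]. Zhu et al. [12] write out the product-formula proof, with its cases and subcases, for a faster variant of ROI-Greedy. Our proof of Lemma 1 sums the single-level estimate over all levels, which removes those steps.

**Competitive Viral Marketing.** The DSS model, the revenue function and Fill-Greedy are due to Chang et al. [2]. Borodin et al. [1] showed that competitive threshold models can lose submodularity and be hard to approximate, and Theorem 1 is in that spirit. We know of no earlier counterexample to (1), and of no earlier appearance of the factor $\rho$ for this problem.

## 5 CONCLUSION

For $0\le\gamma_r\le\gamma_p\le1$ with $\gamma_p>0$, the guarantee stated for Fill-Greedy holds on all instances exactly when the two rates agree. In that case it follows from Lemma 1 in a few lines, without the factor $h$. For unequal rates, the same lemma gives Solo-Greedy a guarantee with factor $\rho$. This factor is optimal for $h\ge2$ and $\gamma_r<\gamma_p=1$, unless **P** = **NP**. We have not treated $\gamma_r>\gamma_p$, and we prove no guarantee for sampled influence values.

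## APPENDIX

### A PROOF OF THEOREM 1

We use the following result [4, 6]: for every constant $L$, it is **NP**-hard to approximate minimum Set Cover within a factor $L$.

*Proof.* Suppose that an algorithm as in the theorem exists. Choose a rational constant $\eta\in(0,1/6]$ so small that

$$(\rho+\varepsilon)(1-3\eta)-4K\eta\ln\frac1{2\eta}>\rho+\eta.\tag{4}$$

Choose a constant $D\ge2$ with $(2/3)^{D-2}\le\eta$. Consider a Set Cover instance with $m$ elements and $s$ sets, and an integer $k$ with $1\le k\le s$. Put $\delta=\eta/(2sm)$ and $w=\frac12-(s+1)\delta>0$.

**Construction.** The graph is layered, and each edge goes from one layer to the next. It contains a path $z_0\to z_1\to\dots\to z_D$ with weights $1$, where $z_t$ lies in layer $t$. For each $j=2,\dots,h$, it also contains a separate copy of the following gadget.

- Layer 0 has a user $y$, and a user $x_A$ for each set $A$.
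- Layer 1 has a user $e_u$ for each element $u$. It receives weight $w+\delta$ from $z_0$, weight $w$ from $y$, and weight $2\delta$ from each $x_A$ with $u\in A$.
- Layer 2 has a user $q_2$. It receives weight $\frac{2}{4m-1}$ from each $e_u$ and weight $\frac{2m-1}{4m-1}$ from $z_1$.
- Layer $t$, for $3\le t\le D$, has a user $q_t$. It receives weight $2/3$ from $q_{t-1}$ and weight $1/3$ from $z_{t-1}$.

All incoming weights sum to at most $1$. Let $n_0$ be the number of users so far, and let $N=\lceil n_0/\eta\rceil$. Attach $N$ private leaves, by edges of weight $1$, to $z_D$ and to each of the $h-1$ users $q_D$.

The users $z_0$ and $y$ cost $\eta N$ each, and each $x_A$ costs $\eta N/k$. Every other user costs $2hN$. Set $B_i=I_i=N$ for all $i$.

All unit prices equal $1$, so nobody switches. Every merchant pays $\varphi(x)=rx+(1-r)\min\{x,N\}$. Any revenue is at most $hN+n_0\le(1+\eta)hN<2hN$.

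The instance has polynomial size. It is acyclic, so $\sigma$ can be computed from the recursion $\Pr[v\text{ active}]=\sum_uw_{u,v}\Pr[u\text{ active}]$ for non-seeds $v$ [3].

**A small cover forces a large profit.** Suppose there is a cover with at most $k$ sets. Give $z_0$ to merchant 1. Give merchant $j$ the user $y$ of copy $j$, together with the users $x_A$ of that copy that belong to the cover.

In copy $j$, each $e_u$ sees active weight at least $2w+3\delta\ge1-\eta/m$. Product $j$ has weight at least $w+2\delta$ there, which exceeds $w+\delta$. So with probability at least $1-\eta$, all the $e_u$ adopt product $j$ at time 1. Then $q_2,\dots,q_D$ and the leaves of that copy adopt it in turn.

Merchant 1 obtains the leaves of $z_D$. Every merchant thus has at least $(1-\eta)N$ expected adopters, at a total cost of at most $2\eta hN$. Hence

$$P^o\ge(1-3\eta)hN,\qquad C^o=R^o-P^o\le4\eta hN.$$

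The function $x\ln(2hN/x)$ increases for $0<x\le2hN/e$, and $4\eta<2/e$. So $C^o\ln(R^o/C^o)\le4\eta hN\ln\frac1{2\eta}$. By (4), the algorithm returns an allocation with profit greater than $(\rho+\eta)hN$.

**A large profit yields a small cover.** Take any allocation with profit greater than $(\rho+\eta)hN$. Its cost is below $2hN$. So all its seeds lie in layer 0, and fewer than $2hk/\eta$ of them are users $x_A$. In particular, no user in layer $t$ is active before time $t$.

If $z_0$ is not a seed, then no $z_t$ is ever active, and each $q_D$ is active with probability at most $(2/3)^{D-2}\le\eta$. The revenue is then at most $n_0+(h-1)\eta N\le\eta hN$, which is too small. So $z_0$ is a seed of some merchant $i$, and each $z_t$ holds product $i$ from time $t$.

Suppose that in every copy the seeded users $x_A$ leave some element $u$ uncovered. The corresponding $e_u$ is inactive or holds product $i$, because $w+\delta>w$. At $q_2$, any other product then has weight at most $\frac{2m-2}{4m-1}$, which is less than the weight from $z_1$. So $q_2$ is inactive or holds product $i$, and the same follows for $q_3,\dots,q_D$.

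Every active leaf therefore holds product $i$. Since $\varphi$ has slope at most $1$, the revenue is at most

$$\varphi(hN)+n_0\le\rho hN+\eta N,$$

which is again too small. Hence, in some copy, the seeded users $x_A$ form a cover with fewer than $2hk/\eta$ sets.

**Conclusion.** Run the algorithm for $k=1,\dots,s$ and keep the smallest cover found. This approximates Set Cover within the constant factor $2h/\eta$, so **P** = **NP**. $\square$

**Remark.** Theorem 5 of [2] states the bound $(1-\epsilon)R^o-C^o-hC^o\ln(R^o/C^o)$ for a randomized sampling algorithm. Take $h$ and the rates as in Theorem 1, and fix $\epsilon<1-\rho$. For small enough $\eta$, this bound also exceeds $(\rho+\eta)hN$ whenever a cover with $k$ sets exists. So no randomized polynomial-time algorithm attains it with probability at least $1/2$ on all instances, unless **NP** ⊆ **BPP**.
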